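# Position Bias as a Ruler: Order Effects Can Sharpen Score Estimates on Wide Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Omitting display position from a judge-aware Bradley–Terry model shrinks a judge's fitted sensitivity near equal quality by about $1-D^2$, where $D$ is its net first-slot preference. We ask what position bias costs after it has been modeled correctly. We study independent binary verdicts with unknown scores, sensitivities and position effects, and measure score error up to location and scale. Among nearly tied candidates under balanced presentation, a common position effect multiplies the asymptotic variance by $1/(1-D^2)$. On wide leaderboards, the effect can reverse. We determine the variance up to constant factors for roughly evenly spread scores, a fixed number of comparably sensitive judges, and position effects worth at most half the score range. In this setting, position bias costs at most a constant factor and can bring an unbounded gain. With $M$ candidates one log-odds unit apart and $N$ optimally allocated judgments, the variance is of order $M^2/N$ with unbiased judges, $M\log M/N$ with one suitably biased judge, and $M/N$ with two. A two-stage estimator attains these rates once $N$ exceeds a constant multiple of $M^2\log M$. With unbiased judges, no adaptive procedure improves on $M^2/N$ in the minimax sense, whatever their number and sensitivities.

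## 1 Introduction

Leaderboards built from LLM judgments convert pairwise verdicts into Bradley–Terry scores (Bradley and Terry, 1952), and recent models add a sensitivity for each judge (Xu et al., 2026; Qian et al., 2026). Liu et al. (2026) show that a preference for one display slot can be mistaken for low sensitivity. Their model, OSCAR, removes this distortion by fitting a position effect $\beta_k$ beside each sensitivity $\gamma_k$.

Correcting an estimate does not settle its precision. Consider a judge that picks the first of two equally good responses nine times in ten, so that $D=\tanh(\beta/2)=0.8$. Near a tie, its verdicts carry 36% of the Fisher information of an equally sensitive unbiased judge. A screen that drops this judge may therefore reach the right decision for the wrong reason. Once position is modeled, is a biased judge still a worse judge?

The answer depends on the leaderboard. Give this judge sensitivity 1 and let it compare three candidates in all six ordered pairs. If the candidates are nearly tied, its bias multiplies the variance of the standardized scores by 2.78. If they are equally spaced, and each would beat the next 90% of the time before an unbiased judge, the same bias multiplies the variance by 0.69 (Section 4.1).

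A verdict is most informative when its outcome is close to a coin flip. For an unbiased judge, this requires two candidates of similar quality. Long distances must then be assembled from many short ones, and their errors accumulate. A biased judge is undecided when the disfavored slot holds a candidate that is better by $\tau_k=|\beta_k|/\gamma_k$. We call $\tau_k$ the judge's *handicap*. It acts as a ruler of fixed length that can be laid anywhere on the leaderboard. The evaluator need not know this length, and rulers of different lengths check one another.

We determine how much these rulers are worth. Table 1 gives the answer for equally spaced candidates.

| Distinct nonzero handicaps | Best choice of handicaps | Largest handicap a fixed fraction of the range |
|---|---|---|
| 0 | $M^2/N$ | not applicable |
| 1 | $M\log M/N$ | $M^2/N$ |
| 2 | $M/N$ | $M\log M/N$ |
| 3 | $M/N$ | $M/N$ |

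**Table 1.** Order of the mean asymptotic score variance under the best allocation of $N$ judgments. The $M$ candidates are one unit apart, sensitivities are of order one, and handicaps are at most half the range. In the last column, the lower bounds hold for all choices of the smaller handicaps, and the upper bounds hold on average when these are drawn uniformly.

All results assume independent binary verdicts and a correctly specified position model. Our contributions are:

1. **Mechanism.** Under any balanced design, position effects change the variance by a factor between $1/c$ and $c$, where $c=\max_k\cosh\beta_k$. The factor $1/(1-D^2)$ is the limit for a common position effect and nearly tied candidates.
2. **Variance.** For roughly evenly spread scores and a fixed number of comparably sensitive judges, we give one formula, exact up to constants, for every choice of handicaps up to half the range. It covers the round robin and the best design. The fraction one half cannot be increased.
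3. **Separation.** Under the same conditions, we give an estimator that attains the best-design rate once $N\ge CM^2\log M$. We also prove a lower bound for all adaptive procedures that use unbiased judges. More sensitive judges cannot reproduce the gain.

## 2 Related Work

**Judge-aware aggregation and order effects.** The additive order effect goes back to Davidson and Beaver (1977). Liu et al. (2026) combine it with judge sensitivities, derive the attenuation caused by omitting it, and establish asymptotic normality of the corrected fit. They do not study how the limiting variance depends on the position effects. Our estimator uses their observation that the model is linear in inverse sensitivities once the log-odds are fixed. Cai et al. (2026) give a rank condition that separates order effects from scores. Brocai and Becker (2026) find empirically that order inconsistency concentrates on close pairs and predicts ranking accuracy only weakly. We show that a modeled position effect can strictly improve score estimation.

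**Comparison graphs.** Effective resistance governs Bradley–Terry estimation error (Hendrickx et al., 2019, 2020; Chen, 2023). Han et al. (2026) give a recent electrical-network treatment of general graphs. For linear relative measurements, Barooah and Hespanha (2007) describe linear, logarithmic and bounded error growth in dimensions one, two and three. The closest result to ours is Chen's analysis of one- and two-dimensional grids, whose one-dimensional rate agrees with the unbiased case of Theorem 2(a). There the geometry is specified by the design. Here the scores lie on a line, every pair may be compared, and unknown judge parameters create the geometry.

**Useful bias.** Meyer (1991) shows that deliberately biasing later rounds of a contest can improve learning from ordinal outcomes. Nonzero thresholds restore magnitude information in one-bit sensing (Knudson et al., 2016). In shearing interferometry, differences taken at two suitable shifts recover a function that one shift leaves ambiguous (Elster and Weingärtner, 1999). These are precedents for our mechanism, with offsets set by the experimenter. In our setting, both the offsets and the positions at which they act must be estimated.

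## 3 Score Precision with Order Effects

### 3.1 Observation and model

There are $M\ge3$ candidates, whose scores $s_i$ are not all equal, and $K$ judges. When judge $k$ sees candidate $a$ in slot A and candidate $b\ne a$ in slot B, it selects slot A with probability

$$
\sigma(\eta_{abk}),\qquad \eta_{abk}=\gamma_k(s_a-s_b)+\beta_k, \tag{1}
$$

where $\sigma(x)=(1+e^{-x})^{-1}$ and $\gamma_k>0$. Verdicts are independent, and $s$, $\gamma$ and $\beta$ are all unknown. This is the J+P version of OSCAR, which has no length or family terms.

A design assigns a weight $\omega_{abk}\ge0$ to each cell $(a,b,k)$. We interpret the weights as numbers of judgments, with total $N$. A design is *balanced* if $\omega_{abk}=\omega_{bak}$. The *round robin* gives every cell weight one.

### 3.2 Standardized scores

Scores are identified only up to location and positive scale. Write $\bar s$ for their mean, $\mathrm{RMS}(s)=\|s-\bar s\mathbf 1\|/\sqrt M$, and $\mathrm{std}(s)=(s-\bar s\mathbf 1)/\mathrm{RMS}(s)$, with $\mathrm{std}=0$ for a constant vector. We measure error by

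$$
\mathrm{Err}(\hat s,s)=\frac{\mathrm{RMS}(s)^2}{M}\,\|\mathrm{std}(\hat s)-\mathrm{std}(s)\|^2. \tag{2}
$$

This is the mean squared error after the estimate has been given the true location and scale.

### 3.3 Asymptotic variance

Move the scores in direction $f$ and the judge parameters in any direction. To first order, $\eta_{abk}$ changes by $-\gamma_k\{f_b-f_a-\ell_k(s_b-s_a)\}$, where $\ell_k$ is an arbitrary affine function. The Fisher information for the scores, after profiling out the judge parameters, is therefore

$$
Q_\omega(f)=\min_{\ell_1,\ldots,\ell_K}\sum_{a,b,k}\omega_{abk}\,\gamma_k^2\,\sigma'(\eta_{abk})\{f_b-f_a-\ell_k(s_b-s_a)\}^2. \tag{3}
$$

We identify quadratic forms with their matrices and use a superscript $+$ for the pseudoinverse. The kernel of $Q_\omega$ contains $\mathbf 1$ and $s$. Define

$$
V(\omega)=\frac1M\operatorname{tr}Q_\omega^+ \tag{4}
$$

if these vectors span the kernel, and $V(\omega)=\infty$ otherwise.

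Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,s\}^\perp$. The derivative of $\mathrm{std}$ at $s$ is $\Pi/\mathrm{RMS}(s)$. Hence, when an identifying design is repeated $n$ times, standard likelihood theory gives

$$
\sqrt n\,\mathrm{RMS}(s)\{\mathrm{std}(\hat s)-\mathrm{std}(s)\}\xrightarrow{d}\mathcal N(0,Q_\omega^+)
$$

for the maximum likelihood estimate. Thus $V$ is the mean asymptotic score variance of the position-adjusted fit.

**Remark.** Our target is the relative spacing of the candidates. The log-odds target $h_{ij}=\bar\gamma(s_i-s_j)$ of Liu et al. (2026) also involves the mean sensitivity $\bar\gamma$. Rescaling all $\gamma_k$ and $\beta_k$ together has information $\eta^2\sigma'(\eta)\le1$ per judgment. The asymptotic variance of $\hat h_{ij}$ is therefore at least $h_{ij}^2/N$ for every panel.

## 4 How Position Effects Change Precision

Section 4.1 gives bounds for arbitrary scores. Section 4.2 determines the variance on wide leaderboards, and Section 4.3 evaluates it for different panels. Appendix A contains the proofs.

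### 4.1 Balanced designs

**Proposition 1 (Cost and gain under balanced presentation).** Fix a balanced design. Let $V_0<\infty$ be its variance when all position effects are set to zero, and let $c=\max_k\cosh\beta_k$. Then

$$
V_0/c\le V\le cV_0.
$$

If all judges have the same $|D|$ and the scores are multiplied by a factor tending to zero, then $V/V_0\to1/(1-D^2)$.

For a concrete case, take one judge of sensitivity 1, scores $(-x,0,x)$ and the round robin. With $y=\cosh x$,

$$
\frac V{V_0}=\frac{(y+c)^2}{(1+y)(1+cy)}. \tag{5}
$$

A nonzero position effect lowers the variance exactly when $y^2-y>1+c$. The ratio tends to $1/c$ as $x\to\infty$, so the lower bound in Proposition 1 is sharp. Taking $x=\beta=\log9$ gives the value 0.69 in the Introduction.

### 4.2 Wide leaderboards

The bounds in Proposition 1 separate exponentially as the position effects grow. We locate the variance between them under three conditions. Fix a constant $A\ge1$.

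1. **Comparable sensitivities.** Every judge has $1/A\le\gamma_k\le A$.
2. **Evenly spread scores.** The scores lie in $[0,R]$, with $R\ge6$. For some $\rho\ge1$, every interval $[x,x+1)$ contains at most $A\rho$ candidates, and contains at least $\rho$ if it lies in $[0,R]$.
3. **Handicaps within half the range.** With $\tau_k=|\beta_k|/\gamma_k$ and $\tau=\max(3,\tau_1,\ldots,\tau_K)$, we have $\tau\le R/2$.

Thus $R$ measures the width of the leaderboard in log-odds units, and $\rho$ measures its crowding. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $A$ and $K$. In particular, $M\asymp\rho R$.

Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. For integers $1\le j\le\tau/2$, define

$$
\epsilon_j=\frac j\tau+\sum_{k=1}^K\Big\langle\frac{j\tau_k}{\tau}\Big\rangle,
\qquad
\Lambda=\frac R{\tau^2}+\sum_{1\le j\le\tau/2}\left(\frac1{\tau\epsilon_j}+\frac1{R\epsilon_j^2}\right). \tag{6}
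$$

**Theorem 2 (Score variance on a wide leaderboard).** Under Conditions 1–3:

(a) The round robin has
$$V\asymp\frac1\rho+\frac\Lambda{\rho^2}.$$

(b) Over all designs of total weight $N$,
$$\inf_\omega V(\omega)\asymp\frac{M+R\Lambda}N.$$

The first term in each formula is the cost of estimating $M$ separate scores. The second is the error that accumulates across the leaderboard, and only this term depends on the handicaps.

To read Equation (6), wrap the score axis around a cylinder of circumference $\tau$. Comparisons at the largest handicap join each turn to the next. The term $R/\tau^2$ is the error accumulated along the cylinder. The $j$th summand belongs to a distortion that oscillates $j$ times around it. A ruler of length $\tau_k$ misses this distortion when $j\tau_k/\tau$ is close to an integer, so $\epsilon_j$ measures how well the panel detects it.

### 4.3 The number and size of the handicaps

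**Corollary 3 (One, two and three handicaps).** Under Conditions 1–3, every panel satisfies $1+R/\tau^2\lesssim\Lambda\lesssim R$. Moreover:

(a) Without position effects, $\Lambda\asymp R$.

(b) With exactly one distinct nonzero handicap,
$$\Lambda\asymp R/\tau^2+\log\tau+\tau^2/R.$$

(c) With at most two distinct nonzero handicaps,
$$\Lambda\gtrsim R/\tau^2+1+(\tau\log\tau)/R.$$
If $K=2$, $\tau_1=\tau$ and $\tau_2$ is uniform on $[0,\tau]$, then $\mathbb E\Lambda$ has this order.

(d) If $K\ge3$, $\tau_1=\tau$ and $\tau_2,\tau_3$ are independent and uniform on $[0,\tau]$, then
$$\mathbb E\Lambda\asymp R/\tau^2+1.$$

Since $\Lambda\lesssim R$ for every panel, position bias costs at most a constant factor in Theorem 2. This holds even when $1/(1-D^2)$ is exponentially large in $R$.

One handicap of order $\sqrt R$ reduces $\Lambda$ from $R$ to $\log R$, and no single handicap does better. A second reduces it to a constant on average, for any $\tau$ between $\sqrt R$ and $R/\log R$. With a third, the whole range from $\sqrt R$ to $R/2$ works. Little tuning is needed: by Markov's inequality, the upper bounds in (c) and (d) hold, with larger constants, for 99% of the draws. Setting $\rho=1$ and $R=M-1$ gives Table 1.

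The handicaps do need to differ in an arithmetic sense. If $K=2$, $\tau_1=R/2\ge4$ and $\tau_2=\tau_1/2$, then $\epsilon_2=2/\tau$ and $\Lambda\asymp R$, so the gain is at most a constant factor.

The following proposition shows that the fraction one half in Condition 3 cannot be increased.

**Proposition 4 (Handicaps beyond half the range).** Under Conditions 1 and 2, suppose every judge has $\tau_k\ge R/2+\Delta$, where $\Delta\ge0$. Then every design of total weight $N$ has $V\gtrsim e^{\Delta/A}/(MN)$.

**Remark.** An unbounded gain requires $R/\rho\to\infty$ and growing position effects. The In-House leaderboard of Liu et al. (2026) has 45 candidates and refitted sensitivities below 1.15 per unit of standardized score. It is narrow and crowded, and our results do not predict a gain there.

## 5 Estimation with a Finite Budget

Theorem 2 is asymptotic, holds the sensitivities within a fixed range, and lets the best design depend on unknown parameters. We now show that the separation between biased and unbiased panels does not rely on these features.

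**Theorem 5 (A limit for all unbiased panels).** Let $s$ satisfy Condition 2, and let $N\ge1$. There is a score vector $s'$, each of whose gaps is between $2/3$ and $4/3$ times the corresponding gap of $s$, with the following property. Consider any procedure that collects at most $N$ verdicts from judges without position effects. It may choose each pair, and each judge's sensitivity in $(0,\infty)$, adaptively. Under at least one of $s$ and $s'$, its error is at least $c_AR^2/N$ with probability at least $1/3$. Here $c_A>0$ depends only on $A$.

For a general panel, we use the following estimator. Its only tuning input is $A$.

1. **Find informative cells.** Judge every cell $\lfloor N/(2KM^2)\rfloor$ times. Let $\tilde\eta$ be the empirical log-odds, and keep the set $\mathcal T$ of cells with $|\tilde\eta_{abk}|\le10A+1$.
2. **Measure them.** Judge each cell in $\mathcal T$ another $n=\lfloor N/(2|\mathcal T|)\rfloor$ times. If slot A wins $m$ of these judgments, put $y_{abk}=H_m-H_{n-m}$, where $H_m=\sum_{j=1}^m1/j$. This is the posterior mean of the log-odds under a uniform prior on the win probability.
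3. **Align the judges.** For $v\in\mathbb R^{\mathcal T}$, define the matrix $X_v$ by $(X_v\theta)_{abk}=\theta_kv_{abk}$. Let $P$ project onto the orthogonal complement of all vectors of the form $(f_a-f_b+c_k)_{(a,b,k)\in\mathcal T}$. Fix any reference judge, set $\hat\theta_{\rm ref}=1$, and solve the non-reference rows of $X_{\tilde\eta}^\top PX_y\hat\theta=0$.
4. **Fit the scores.** Fit $\hat s_a-\hat s_b+c_k$ to $\hat\theta_ky_{abk}$ on $\mathcal T$ by least squares, with $\hat s$ centered.

If a step is undefined, return any score vector.

**Theorem 6 (Attaining the best-design rate).** There is a constant $C=C(A,K)$ such that, under Conditions 1–3 and for $N\ge CM^2\log M$, this estimator uses at most $N$ judgments and satisfies

$$
\mathrm{Err}(\hat s,s)\le C\,\frac{M+R\Lambda}N
$$

with probability at least 0.9.

When $\tau\ge4$, the guarantee also covers the alternative $s'$ of Theorem 5, with $2A$ in place of $A$ (Appendix A.6). For equally spaced candidates and $\Lambda\asymp1$, the biased panel thus achieves error of order $M/N$ at both score vectors. Every unbiased procedure incurs error at least of order $M^2/N$ at one of them, with probability at least $1/3$.

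## 6 Conclusion

The factor $1-D^2$ describes a judge near a tie and does not determine its value across a leaderboard. For evenly spread scores and comparably sensitive judges, handicaps up to half the range cost at most a constant factor in variance. Suitable handicaps reduce the variance by a factor of order $M$ when candidates are one log-odds unit apart, and unbiased judges cannot match this at any sensitivity. These results concern score spacing, and we do not claim a similar gain in recovering the ordering. They also assume independent verdicts and a position effect that is constant across pairs. Whether real judges keep a stable handicap over large quality gaps is an empirical question that we have not tested.

## Appendix A Proofs and derivations

### A.1 Proof of Proposition 1 and Equation (5)

We bound the joint contribution of the two orders of each pair. Write $\ell_k(d)=\alpha_k+g_kd$. For a pair $\{a,b\}$ and judge $k$, put

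$$
x=\gamma_k(s_a-s_b),\qquad w_\pm=\sigma'(x\pm\beta_k),\qquad u=f_b-f_a-g_k(s_b-s_a).
$$

Apart from the factor $\omega_{abk}\gamma_k^2$, the two orders contribute $w_+(u-\alpha_k)^2+w_-(u+\alpha_k)^2$ to Equation (3).

Let $y=\cosh x$ and $c_k=\cosh\beta_k$. Since $1/\sigma'(x)=2+2\cosh x$, this contribution is always at least

$$
\frac{4u^2}{1/w_++1/w_-}=\frac{u^2}{1+c_ky}\ge\frac1c\cdot\frac{u^2}{1+y}.
$$

At $\alpha_k=0$, it equals

$$
(w_++w_-)u^2=\frac{(1+c_ky)u^2}{(y+c_k)^2}\le c\cdot\frac{u^2}{1+y}.
$$

When $\beta_k=0$, the left sides of both displays equal $u^2/(1+y)$. Summing and minimizing over the $g_k$ gives $Q_0/c\preceq Q\preceq cQ_0$, where $Q_0$ is the information without position effects. Inverting on $\{\mathbf 1,s\}^\perp$ proves the first claim.

As the scores shrink, $y\to1$ for every pair. The ratio of each left side to $u^2/(1+y)$ then tends to $2/(1+c_k)=1-D^2$, which proves the second claim.

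For Equation (5), $\{\mathbf 1,s\}^\perp$ is one-dimensional, so $V/V_0=Q_0(f)/Q(f)$ with $f=(0,1,0)$. The two ordered pairs with gap $x$ have equal weights and values $f_b-f_a=\pm1$. The same holds at gap $-x$, and the remaining pairs have $f_b-f_a=0$. Thus $\ell=0$ is optimal and $Q(f)=2(1+cy)/(y+c)^2$. This gives Equation (5). The criterion after it follows from

$$
(1+y)(1+cy)-(y+c)^2=(c-1)(y^2-y-1-c).\qquad\square
$$

### A.2 Removing the unknown judge parameters

We show that estimating the judge parameters costs only the score scale and a constant factor. Assume Conditions 1–3.

If $\beta_k<0$, exchange the slot labels for judge $k$. This changes the sign of $\beta_k$, maps designs to designs, and preserves the round robin and the estimator of Section 5. We may therefore assume

$$
\eta_{abk}=\gamma_k\{\tau_k-(s_b-s_a)\}.
$$

Label the judges so that $\tau_1$ is largest. Define the set of *even matches* and its quadratic form by

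$$
\mathcal M=\{(a,b,k):a\ne b,\ |s_b-s_a-\tau_k|\le10\},\qquad
\mathcal E(f)=\sum_{\mathcal M}(f_b-f_a)^2.
$$

Put

$$
t=\lfloor\tau\rfloor,\quad w=\tau/t,\quad B=\lfloor R/w\rfloor,\quad L=\lfloor B/t\rfloor,\quad t_k=\max(3,\lfloor\tau_k/w\rfloor).
$$

Then $1\le w<4/3$, $B\ge2t$, $L\ge2$, $3\le t_k\le t_1=t$ and $|t_kw-\tau_k|<4$.

For $0\le u<B$, let bin $u$ contain the candidates with scores in $[uw,(u+1)w)$, extending the last bin through $R$. Each bin has between $\rho$ and $3A\rho$ members, and each member satisfies $0\le s_i-uw<8/3$. If $h\in\{t_k-2,t_k-1,t_k\}$, every pair with $a$ in bin $u$ and $b$ in bin $u+h$ is an even match for judge $k$. Together with Condition 2, this gives $|\mathcal M|\asymp\rho^2B\asymp\rho^2R$.

**Lemma A.1.** For a vector $f$ and affine functions $\ell_k$ with slopes $\ell_k'$, put

$$
S=\sum_{\mathcal M}\{f_b-f_a-\ell_k(s_b-s_a)\}^2,\qquad\lambda=\ell_1(\tau)/\tau.
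$$

Then

$$
\mathcal E(f-\lambda s)+|\mathcal M|\sum_k(\ell_k'-\lambda)^2\lesssim S.
$$

*Proof.* Replacing $f$ by $f-\lambda s$ and $\ell_k(d)$ by $\ell_k(d)-\lambda d$ preserves $S$. We may therefore assume $\lambda=0$ and write $\ell_k(d)=\alpha_k+g_k(d-t_kw)$, with $\alpha_1=0$.

Choose one candidate from each bin. Let $x_u$ and $F_u$ be the values of $s$ and $f$ at the candidate chosen from bin $u$, and put

$$
r_k(u,v)=F_v-F_u-\ell_k(x_v-x_u),\qquad
S'=\sum_k\sum_{h=t_k-2}^{t_k}\sum_{u<B-h}r_k(u,u+h)^2.
$$

Independent uniform choices give $\mathbb ES'\le S/\rho^2$. Fix a choice with $S'\le S/\rho^2$.

**Step 1. Neighboring bins.** For $u\le B-2$, let $\delta_u=F_{u+1}-F_u-g_1(x_{u+1}-x_u)$. Then

$$
\delta_u=\begin{cases}r_1(u,u+t)-r_1(u+1,u+t),&u<B-t,\\ r_1(u+1-t,u+1)-r_1(u+1-t,u),&u\ge B-t.\end{cases}
$$

The indices are valid because $B\ge2t$. Hence $\sum_u\delta_u^2\lesssim S'$.

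**Step 2. The first judge's slope.** For every $u<B-t$,

$$
g_1\tau=r_1(u,u+t)-\sum_{v=u}^{u+t-1}\delta_v.
$$

Squaring and summing gives $(B-t)g_1^2\tau^2\le2S'+2t^2\sum_v\delta_v^2$. Thus $Bg_1^2\lesssim S'$. Since $x_{u+1}-x_u$ and $x_{u+t}-x_u-\tau$ are bounded, it follows that

$$
\sum_u(F_{u+1}-F_u)^2+\sum_u(F_{u+t}-F_u)^2\lesssim S'. \tag{A1}
$$

**Step 3. The other slopes.** For $u<B-t$,

$$
r_k(u,u+t_k)-r_k(u+2,u+t_k)=F_{u+2}-F_u-g_k(x_{u+2}-x_u).
$$

Here $x_{u+2}-x_u\ge1$. Summing squares and using (A1) gives $Bg_k^2\lesssim S'$.

**Step 4. The intercepts.** Let $U=(L-1)t$, so that $U\ge B/3$. Telescoping gives

$$
\sum_{u<U}(F_{u+t_k}-F_u)=\sum_{u<t_k}(F_{u+U}-F_u)=\sum_{u<t_k}\sum_{q<L-1}(F_{u+(q+1)t}-F_{u+qt}).
$$

The last sum contains at most $B$ distinct differences of step $t$. By (A1) and Cauchy–Schwarz, it is $O(\sqrt{BS'})$. By the definition of $r_k$ and Step 3, the first sum is $U\alpha_k+O(\sqrt{BS'})$. Therefore $B\alpha_k^2\lesssim S'$.

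We have shown that $|\mathcal M|\sum_k(\alpha_k^2+g_k^2)\lesssim S$. On $\mathcal M$, we have $|\ell_k(s_b-s_a)|\le|\alpha_k|+14|g_k|$, so $\mathcal E(f)\lesssim S$ as well. $\square$

### A.3 Reduction to a cylinder

We compare the even matches with a graph whose spectrum is explicit. Its vertices are $(q,r)\in\{0,\ldots,L-1\}\times\mathbb Z_t$, and its Laplacian form is

$$
\mathcal C(\phi)=\sum_{q<L-1}\sum_r\{\phi(q+1,r)-\phi(q,r)\}^2+\sum_{k=0}^K\sum_{q,r}\{\phi(q,r+t_k)-\phi(q,r)\}^2,
$$

where $t_0=1$. Write $G=\mathcal C^+$, and let $e_x$ denote a coordinate vector.

**Lemma A.2.** We have $\operatorname{tr}G\asymp R\Lambda$, and this remains true after the two largest eigenvalues of $G$ are removed from the trace. For adjacent vertices $x$ and $x'$, we have $\|G(e_x-e_{x'})\|^2\lesssim\Lambda$.

*Proof.* For $0\le p<L$ and $j\in\mathbb Z_t$, an orthonormal eigenbasis and its eigenvalues are

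$$
\phi_{pj}(q,r)=\frac{\nu_p}{\sqrt{Lt}}\cos\frac{\pi p(q+\frac12)}L\;e^{2\pi\mathrm ijr/t},\qquad
\mu_{pj}=4\sin^2\frac{\pi p}{2L}+4\sum_{k=0}^K\sin^2\frac{\pi jt_k}t,
$$

where $\nu_0=1$ and $\nu_p=\sqrt2$ otherwise.

We have $|jt_k/t-j\tau_k/\tau|\le4j/\tau$ for $k\ge1$. Hence $\mu_{pj}=\mu_{p,-j}\asymp(p/L)^2+\epsilon_j^2$ for $1\le j\le t/2$. These are the same integers $j$ as in Equation (6). Since $\epsilon_j\le K+1$,

$$
\sum_{p=0}^{L-1}\frac1{(p/L)^2+\epsilon_j^2}\asymp\frac1{\epsilon_j^2}+\frac L{\epsilon_j}.
$$

The upper bound follows by comparison with an integral, and the lower bound by keeping the terms with $p\le L\epsilon_j$. The terms with $j=0$ contribute $\sum_{p\ge1}1/\mu_{p0}\asymp L^2$. Substituting $L\asymp R/\tau$ gives $\operatorname{tr}G\asymp R\Lambda$.

For the second claim, it suffices to show that the three smallest positive eigenvalues are comparable. There are at least five positive eigenvalues, all at most $4(K+2)$, so this is clear if the smallest is at least 1. Otherwise, the smallest is either $\mu_{10}$ with $L\ge4$, or $\mu_{0j}$ with $\langle j/t\rangle<1/6$. Doubling and tripling its index then gives two further positive eigenvalues. Each is at most nine times as large, because $|\sin mx|\le m|\sin x|$ for positive integers $m$.

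Finally, adjacent vertices satisfy $|\phi_{pj}(x)-\phi_{pj}(x')|^2\le2\mu_{pj}/(Lt)$. Thus

$$
\|G(e_x-e_{x'})\|^2=\sum_{(p,j)\ne(0,0)}\frac{|\phi_{pj}(x)-\phi_{pj}(x')|^2}{\mu_{pj}^2}\le\frac{2\operatorname{tr}G}{Lt}\lesssim\Lambda.\qquad\square
$$

Assign the candidates in bin $u$ to the vertex $(\min\{\lfloor u/t\rfloor,L-1\},\,u\bmod t)$. Each vertex receives one or two bins. The resulting $M\times Lt$ membership matrix $Z$ satisfies

$$
\rho I\preceq Z^\top Z\preceq6A\rho I. \tag{A2}
$$

**Lemma A.3.** The kernel of $\mathcal E$ consists of the constant vectors, and $\operatorname{tr}\mathcal E^+\lesssim M(1/\rho+\Lambda/\rho^2)$.

*Proof.* Let $m_u$ be the mean of $f$ in bin $u$, and let $W_u$ be the sum of squared deviations from that mean. For distinct bins,

$$
\sum_{a\in\text{bin }u}\ \sum_{b\in\text{bin }v}(f_b-f_a)^2\ge\rho(W_u+W_v)+\rho^2(m_v-m_u)^2.
$$

Every bin is at distance $t$ from another bin. As in Step 1 of Lemma A.1, a unit step is the difference of a step of length $t$ and one of length $t-1$. Therefore

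$$
\rho\sum_uW_u+\rho^2\sum_{k=0}^K\sum_{u<B-t_k}(m_{u+t_k}-m_u)^2\lesssim\mathcal E(f).
$$

Set $\phi(q,r)=m_{qt+r}$. Every cylinder edge is one of the steps above, unless it wraps around $\mathbb Z_t$. A wrapping edge joins bins $u$ and $u+t_k-t$. Route it through bin $u-t$ if $u\ge t$, and through bin $u+t_k$ otherwise. Each route has two steps, and each step is used a bounded number of times. A bin $u\ge Lt$ shares its vertex with bin $u-t$, which is one step away. Consequently,

$$
\rho\|f-Z\phi\|^2+\rho^2\mathcal C(\phi)\lesssim\mathcal E(f).
$$

This proves the kernel claim. For $z\perp\mathbf 1$, we also have $Z^\top z\perp\mathbf 1$. Applying Cauchy–Schwarz to $z^\top f=z^\top(f-Z\phi)+(Z^\top z)^\top\phi$ gives

$$
z^\top\mathcal E^+z=\sup_{\mathcal E(f)>0}\frac{(z^\top f)^2}{\mathcal E(f)}\lesssim\frac{\|z\|^2}\rho+\frac{z^\top ZGZ^\top z}{\rho^2}.
$$

Sum over an orthonormal basis of $\mathbf 1^\perp$. By (A2) and Lemma A.2, $\operatorname{tr}(ZGZ^\top)\lesssim\rho R\Lambda\asymp M\Lambda$. $\square$

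### A.4 Proof of Theorem 2

We obtain the upper bounds from the even matches and then prove one lower bound for all designs.

**Step 1. Upper bounds.** Give weight one to each cell in $\mathcal M$ and zero to the others. On these cells, $|\eta_{abk}|\le10A$, so $\gamma_k^2\sigma'(\eta_{abk})\gtrsim1$. Lemma A.1 gives $Q(f)\gtrsim\min_\lambda\mathcal E(f-\lambda s)$. Hence the kernel of $Q$ is spanned by $\mathbf 1$ and $s$.

For $z\perp\mathbf 1,s$, we have $z^\top f=z^\top(f-\lambda s)$, so $z^\top Q^+z\lesssim z^\top\mathcal E^+z$. Lemma A.3 now gives $V\lesssim1/\rho+\Lambda/\rho^2$. The round robin has at least this much information, which proves the upper bound in (a). Multiplying the even-match weights by $N/|\mathcal M|$ proves the upper bound in (b).

**Step 2. A test-matrix inequality.** Fix any design with finite $V$. For a symmetric matrix $T$, Cauchy–Schwarz gives $\{\operatorname{tr}(\Pi T)\}^2\le\operatorname{tr}(Q^+)\operatorname{tr}(TQT)$. Taking $\ell_k=0$ in Equation (3) then yields

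$$
\{\operatorname{tr}(\Pi T)\}^2\le MV\sum_{a,b,k}\omega_{abk}\gamma_k^2\sigma'(\eta_{abk})\|T(e_a-e_b)\|^2. \tag{A3}
$$

Write $d_{abk}=|s_b-s_a-\tau_k|$, so that $\sigma'(\eta_{abk})\le e^{-d_{abk}/A}$. Put

$$
N_{\rm eff}=\sum_{a,b,k}\omega_{abk}(1+d_{abk})^2e^{-d_{abk}/A}.
$$

**Step 3. Lower bounds.** Taking $T=I$ in (A3) gives $V\gtrsim M/N_{\rm eff}$.

Next take $T=ZGZ^\top$. Its nonzero eigenvalues are those of $G^{1/2}Z^\top ZG^{1/2}\succeq\rho G$. Since $\Pi$ removes two dimensions, $\operatorname{tr}(\Pi T)$ is at least the sum of all but the two largest eigenvalues of $T$. Lemma A.2 gives $\operatorname{tr}(\Pi T)\gtrsim\rho R\Lambda$.

If $a$ and $b$ lie in bins $u$ and $v$, then $|v-u-t_k|\le d_{abk}+7$. Their cylinder vertices are therefore joined by a path of at most $2(d_{abk}+8)$ edges. Lemma A.2 and (A2) give

$$
\|T(e_a-e_b)\|^2\lesssim\rho\Lambda(1+d_{abk})^2.
$$

Substitution in (A3) gives $V\gtrsim R\Lambda/N_{\rm eff}$. Combining the two choices of $T$,

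$$
V\gtrsim(M+R\Lambda)/N_{\rm eff}.
$$

Every design has $N_{\rm eff}\lesssim N$, which proves (b). For fixed $a$ and $k$, only $O(\rho)$ candidates $b$ have $d_{abk}$ in any given unit interval. The round robin therefore has $N_{\rm eff}\lesssim M\rho$, which proves (a). $\square$

### A.5 Proofs of Corollary 3 and Proposition 4

We evaluate Equation (6) in each case. The bounds $j/\tau\le\epsilon_j\le K+1$ give

$$
R/\tau^2+1\lesssim\Lambda\lesssim R/\tau^2+\log\tau+\tau^2/R\lesssim R.
$$

If $\tau<8$, every expression in the corollary has order $R$. This includes (a). Now assume $\tau=\tau_1\ge8$. With one distinct nonzero handicap, $\epsilon_j=j/\tau$, which proves (b).

For the lower bound in (c), let all handicaps lie in $\{0,\alpha\tau,\tau\}$. Fix an integer $m$ with $2\le m\le\sqrt{\tau/2}$, and divide $\mathbb R/\mathbb Z$ into $m$ equal arcs. One arc contains $j\alpha$ for at least $\tau/m^2$ integers $j\in[0,\tau/m]$. Subtracting the smallest of these integers gives at least $\tau/m^2-1\ge\tau/(2m^2)$ integers $j\in[1,\tau/m]$ with $\langle j\alpha\rangle\le1/m$. Each has $\epsilon_j\le(K+1)/m$. Therefore

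$$
\sum_j\epsilon_j^{-2}\gtrsim\sum_{m\ge2}m\,\#\{j:\epsilon_j\le(K+1)/m\}\gtrsim\sum_{2\le m\le\sqrt{\tau/2}}\frac\tau m\gtrsim\tau\log\tau.
$$

For the averages, $\langle j\tau_2/\tau\rangle$ is uniform on $[0,1/2]$ for every $j\ge1$. Integrating gives

$$
\mathbb E\epsilon_j^{-1}\le2\log(\tau/j),\qquad\mathbb E\epsilon_j^{-2}\le2\tau/j.
$$

With an independent uniform $\tau_3$, a second integration gives $\mathbb E\epsilon_j^{-2}\le4\log(\tau/j)$. Since $\sum_{j\le\tau/2}\log(\tau/j)\le\tau$, the upper bounds in (c) and (d) follow. $\square$

For Proposition 4, inequality (A3) remains valid because it does not use Condition 3. Choose a candidate $i$ with $|s_i-R/2|\le1/2$, and take $T=e_ie_i^\top$. There are candidates on both sides of $i$. Any affine function of the scores misses one of the values $0,1,0$ at these three candidates by at least $1/2$. Thus $\operatorname{tr}(\Pi T)=\|\Pi e_i\|^2\ge1/4$.

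Every cell involving $i$ has $d_{abk}\ge\Delta-1/2$, and the other cells contribute zero to (A3). Hence $1\lesssim MVNe^{-\Delta/A}$. $\square$

### A.6 Proof of Theorem 5

We construct a bend in the leaderboard that no unbiased judge detects quickly. Put

$$
f_i=|s_i-R/2|-R/2,\qquad\varepsilon=\frac1{3\sqrt N},\qquad s'=s+\varepsilon f.
$$

Since $|f_i-f_j|\le|s_i-s_j|$, every gap is multiplied by a factor in $[2/3,4/3]$. The same is then true of $\mathrm{RMS}(s)$.

**Step 1. The two vectors are hard to distinguish.** An unbiased query has log-odds $x$ under $s$ and $x'$ under $s'$, with $|x'-x|\le\varepsilon|x|$ at every sensitivity. Its Kullback–Leibler divergence is $\sigma'(\xi)(x'-x)^2/2$ for some $\xi$ between $x$ and $x'$. Since $|\xi|\ge|x|/2$ and $\xi^2\sigma'(\xi)\le1$, this is at most $2\varepsilon^2$.

By the chain rule, the divergence between the two adaptive transcripts is at most $2N\varepsilon^2=2/9$. Pinsker's inequality bounds their total variation distance by $1/3$.

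**Step 2. Their standardized scores are separated.** Each of the intervals $[0,R/6)$, $[5R/12,7R/12)$ and $[5R/6,R)$ contains at least $\rho R/12$ candidates. Form at least that many disjoint triples, with one member from each interval. In each triple, the middle value of $f$ is at least $R/4$ below both outer values. Any affine function of the scores therefore misses one of the three values by at least $R/8$. This gives $\|\Pi f\|^2\gtrsim MR^2$. Moreover,

$$
\|\mathrm{std}(s')-\mathrm{std}(s)\|\ge\|\Pi\,\mathrm{std}(s')\|=\frac{\varepsilon\|\Pi f\|}{\mathrm{RMS}(s')}.
$$

No estimate is closer than half this distance to both standardized vectors. By Step 1, the two failure probabilities sum to at least $2/3$. On failure, Equation (2) gives $\mathrm{Err}\gtrsim\varepsilon^2\|\Pi f\|^2/M\gtrsim R^2/N$. No constant here depends on the number of judges. $\square$

To apply Theorem 6 at $s'$ when $\tau\ge4$, use scores $3s'/4$ and sensitivities $4\gamma_k/3$, which give the same verdict distribution. The piecewise linear map from $s_i$ to $3s_i'/4$ sends $[0,R]$ onto $[0,3R/4]$ with slopes in $[1/2,1]$. Conditions 1–3 thus hold with $2A$ in place of $A$. The handicap ratios are unchanged, so $\Lambda$ grows by a factor of at most $4/3$.

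### A.7 Proof of Theorem 6

We control the selected cells, the log-odds estimates, the relative sensitivities and the scores in turn. Let $\delta\in(0,1)$ be a small constant chosen in Step 3. The constant $C$ is chosen afterward.

**Step 1. Selection.** Hoeffding's inequality and a union bound make all first-stage win rates accurate to any fixed tolerance with probability at least 0.99, provided $C$ is large. With that probability,

$$
\mathcal M\subset\mathcal T,\qquad|\tilde\eta_{abk}-\eta_{abk}|\le\delta\quad\text{on }\mathcal T.
$$

Condition on such a first stage. Then $|\eta_{abk}|\le10A+2$ on $\mathcal T$, so $|\mathcal T|\asymp\rho^2R$ and $n\asymp N/(\rho^2R)$. Also, $n\ge\lfloor C\log M/(2K)\rfloor$.

**Step 2. Log-odds.** For $m\sim\mathrm{Bin}(n,p)$, the identity $H_m=\int_0^1(1-z^m)/(1-z)\,dz$ gives $\mathbb EH_m=\sum_{j=1}^n\{1-(1-p)^j\}/j$. Hence

$$
\mathbb E(H_m-H_{n-m})=\sum_{j=1}^n\frac{p^j-(1-p)^j}j.
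$$

The infinite series equals $\operatorname{logit}p$. On $\mathcal T$, the probability $p$ is bounded away from 0 and 1, so the bias is exponentially small in $n$.

Changing one verdict changes the estimate by $1/(m'+1)+1/(n-m')$, where $m'\sim\mathrm{Bin}(n-1,p)$ counts the other wins. We have

$$
\mathbb E(m'+1)^{-2}\le2\,\mathbb E\frac1{(m'+1)(m'+2)}\le\frac2{n(n+1)p^2},
$$

and the same bound with $1-p$ holds for $n-m'$. The Efron–Stein inequality gives variance $O(1/n)$.

Let $\zeta=y-\eta\in\mathbb R^{\mathcal T}$. Its entries are independent, and $\|\mathbb E\zeta\|^2\lesssim1/n$ for large $C$. Thus every fixed matrix $W$ satisfies

$$
\mathbb E\|W\zeta\|^2\lesssim\|W\|_F^2/n, \tag{A4}
$$

where $\|\cdot\|_F$ is the Frobenius norm. We apply (A4) and Markov's inequality three times, each with failure probability 0.01. The first application gives $\|\zeta\|^2\lesssim|\mathcal T|/n$, and hence $\|\zeta\|\le\delta\sqrt{|\mathcal T|}$ for large $C$.

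**Step 3. Relative sensitivities.** Put $\theta_k=\gamma_{\rm ref}/\gamma_k$. Then $(X_\eta\theta)_{abk}=\gamma_{\rm ref}(s_a-s_b)+\theta_k\beta_k$, so $PX_\eta\theta=0$.

Let $u\in\mathbb R^K$ have $u_{\rm ref}=0$. The entries of $PX_\eta u$ have the form $f_b-f_a-\ell_k(s_b-s_a)$, with slopes $\ell_k'=u_k\gamma_k$. Lemma A.1 bounds the distance of every slope from a common $\lambda$, and the reference slope is zero. Therefore

$$
\|PX_\eta u\|^2\gtrsim|\mathcal T|\,\|u\|^2.
$$

Since $\|X_v\|_F=\|v\|$, we have $\|X_\eta\|_F\lesssim\sqrt{|\mathcal T|}$, and both $X_{\tilde\eta}$ and $X_y$ lie within $\delta\sqrt{|\mathcal T|}$ of $X_\eta$. For a sufficiently small $\delta=\delta(A,K)$, it follows that

$$
u^\top X_{\tilde\eta}^\top PX_yu\gtrsim|\mathcal T|\,\|u\|^2. \tag{A5}
$$

In particular, the equations for $\hat\theta$ have a unique solution. For $u=\hat\theta-\theta$, they give

$$
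u^\top X_{\tilde\eta}^\top PX_yu=-u^\top X_{\tilde\eta}^\top PX_\zeta\theta.
$$

The vector $X_\zeta\theta$ is $\zeta$ multiplied by a fixed diagonal matrix with entries at most $A^2$. A second application of (A4) gives $\|X_{\tilde\eta}^\top PX_\zeta\theta\|^2\lesssim|\mathcal T|/n$. By (A5),

$$
\|u\|^2\lesssim\frac1{n|\mathcal T|},\qquad\|X_yu\|^2\lesssim\frac1n.
$$

**Step 4. Scores.** For $v\in\mathbb R^{\mathcal T}$, let $f_a-f_b+c_k$ be its least-squares fit, with $f$ centered. Apply Lemma A.1 with the constant functions $\ell_k=c_k$. With $\lambda=c_1/\tau$ and $s^\circ=s-\bar s\mathbf 1$, this gives

$$
\mathcal E(f-\lambda s^\circ)+|\mathcal T|\lambda^2\lesssim\|v\|^2. \tag{A6}
$$

Taking $v=0$ shows that the coefficients are unique. Thus $\Phi v=f-\lambda s^\circ$ defines a linear map into $\mathbf 1^\perp$, which is fixed given the first stage. By (A6), $\mathcal E^{1/2}\Phi$ has bounded operator norm, so $\|\Phi\|_F^2\lesssim\operatorname{tr}\mathcal E^+$.

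Now take $v=X_y\hat\theta-X_\eta\theta=X_\zeta\theta+X_yu$. By linearity,

$$
\hat s=(\gamma_{\rm ref}+\lambda)s^\circ+\Phi v.
$$

Since $\|v\|^2\lesssim|\mathcal T|/n$, inequality (A6) gives $|\lambda|\le\gamma_{\rm ref}/2$ for large $C$. A third application of (A4), to $\Phi X_\zeta\theta$, together with the bound on $X_yu$, gives $\|\Phi v\|^2\lesssim(\operatorname{tr}\mathcal E^+)/n$.

For any centered $h$, the triangle inequality gives $\mathrm{RMS}(s)\,\|\mathrm{std}(s^\circ+h)-\mathrm{std}(s)\|\le2\|h\|$. Apply this with $h=\Phi v/(\gamma_{\rm ref}+\lambda)$ and use Lemma A.3:

$$
\mathrm{Err}(\hat s,s)\lesssim\frac{\operatorname{tr}\mathcal E^+}{Mn}\lesssim\left(\frac1\rho+\frac\Lambda{\rho^2}\right)\frac{\rho^2R}N\asymp\frac{M+R\Lambda}N.
$$

The total failure probability is at most 0.04. $\square$
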